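# Delay Optimal Scheduling of Bursty Traffic with a Finite Buffer: Band Policies at Unit Rate and Exponentially Many Optimal Policies at Higher Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Liu, Chen and Ephremides showed that, if overflow is neglected, a fixed-rate transmitter minimizes its delay under a power budget with one queue threshold per channel state. When a burst can exceed the transmission rate, however, every finite buffer overflows. We determine how much of the threshold structure survives in a buffer of size $K$, for bounded i.i.d. arrivals and i.i.d. finite-state fading. At one packet per slot, an optimal policy transmits on an interval of queue lengths in each channel state, with or without a loss constraint, and every interval is needed. At a fixed rate of $R\ge2$ packets per slot and with no loss constraint, the number of transmission sets that exact optimality can require lies between $\Omega(\varphi_R^K)$ and $O(K\varphi_R^K)$. Here $\varphi_R$ is the positive root of $z^R=z^{R-1}+\dots+1$, so $\varphi_2$ is the golden ratio. Finally, at unit rate, under a load condition and with a budget exponentially close to the minimum lossless power, the best stationary dual-threshold policy has delay $\Theta(K)$ while the optimum is $\Theta(\log K)$. This gap persists under a polynomially small loss constraint.

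## I. Introduction

A wireless transmitter can save power by holding packets until the channel is good, at the price of a longer queue [2]. Structural results on this tradeoff are valuable because they replace a table indexed by every queue length with a few parameters that are easy to store and to search.

Earlier structural results fall into two groups. In the first, no packet is lost. Monotone service rates [3] and control limits for batch service [4] are optimal with unlimited waiting room. Threshold policies are also optimal for adaptive-rate links that are operated so as to avoid overflow [5], [6]. In the second group the buffer overflows, and monotone policies are obtained when power is traded against lost packets [7], [8]. When waiting is charged as well, a finite boundary can destroy the convexity behind such results. This is a known difficulty in truncating Markov decision processes [9].

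Wang, Liu, Chen and Ephremides [1] studied arbitrary bursts, a multi-state channel and a fixed rate, which they normalized to one packet per slot. Their Theorem 5 states that the optimal policy has a threshold in the queue length and a threshold in the channel state. They propose to tabulate the candidate policies, and they argue that a buffer larger than all the thresholds never overflows. That argument requires that no burst exceed the rate. Otherwise a run of large bursts fills any buffer under any policy.

In this paper we keep the queue dynamics of [1], including the overflow, and assume that some burst exceeds the rate $R$. We prove three results.

1. **The structure that survives.** For $R=1$, a lower and an upper queue threshold per channel state suffice, under both power and loss constraints. For general $R$ and a power constraint alone, one explicit pattern of decisions can be excluded (Theorem 1).
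2. **How far it can be strengthened.** For $R=1$, every interval of queue lengths is required by some instance. For $R\ge2$, about $\varphi_R^K$ sets are required, which matches Theorem 1 up to a factor $O(K)$. Exponentially many remain if the arrival rate must be below $R$ (Theorem 2). Thus the normalization to unit rate is a real restriction.
3. **The cost of dual thresholds.** Let $R=1$, and let the arrival rate be below one, above the probability of the best channel state, and different from the cumulative state probabilities. Near the minimum lossless power, stationary dual-threshold policies lose a factor $\Theta(K/\log K)$ in delay (Theorem 3).

There are two main difficulties. First, the value function need not be convex, and bursts couple distant queue lengths. We compare the marginal values with a translate of themselves, using an $\ell^1$ argument in the spirit of Crandall and Tartar [10]. Second, the lower bound needs an arrival law that makes a prescribed policy optimal. We find a law whose marginal values are constant over a long range, and perturb it. To our knowledge, neither the structure under arbitrary bursts nor these lower bounds have appeared before.

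Section II gives the model and Section III the optimization problem. Section IV derives the structure of optimal policies, Section V the lower bounds, and Section VI an exact example. Section VII concludes. We write $x^+=\max\{x,0\}$, and $[i,j]$ for the integers from $i$ to $j$.

## II. System Model

The arrivals $a[n]$ are i.i.d. with $\Pr\{a[n]=m\}=\theta_m$. Their mean is $\bar a$, and $M<\infty$ is the largest $m$ with $\theta_m>0$. The channel states $h[n]\in[1,W]$ are i.i.d. and independent of the arrivals, with $\Pr\{h[n]=w\}=\eta_w>0$. A transmission in state $w$ uses power $P_w$, where $P_1>\dots>P_W>0$, and carries up to $R$ packets.

The buffer holds $K>R$ packets. With $s[n]\in\{0,1\}$ indicating a transmission, the queue lengths before and after service are

$$t[n]=\min\{q[n-1]+a[n],K\},\qquad q[n]=(t[n]-Rs[n])^+ .\tag{1}$$

This is Eq. (3) of [1], where $R=1$. Packets are lost only by overflow.

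**Throughout the paper we assume $M>R$.** Then $t=K$ is reachable from every state under every policy, and overflow has positive probability.

## III. Probabilistic Scheduling with Overflow

### A. Delay, Power and Loss

A policy $f$ transmits with probability $f_{k,w}$ when $t[n]=k$ and $h[n]=w$, with $f_{0,w}=0$. Since $M>R$, each policy has a single recurrent class. Its stationary distribution $\nu_k=\Pr\{t[n]=k\}$ is therefore unique, and continuous in $f$ and $\theta$. Define

$$Q=\mathbb E\,q[n],\qquad P=\mathbb E\,P_{h[n]}s[n],\qquad \ell=\mathbb E\,(q[n-1]+a[n]-K)^+ .$$

As in [1], the delay metric is $Q/\bar a$. We study

$$\min_f\ Q\qquad\text{s.t.}\qquad P\le P_{aver},\quad \ell\le\ell_{max}.\tag{2}$$

Setting $\ell_{max}=\infty$ leaves only the power constraint, as in [1]. The stationary laws of $(t,h,s)$ form a polytope on which $Q$, $P$ and $\ell$ are linear, so (2) is a linear program.

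### B. Markov Decision Process

Fix multipliers $\beta,\gamma\ge0$ and consider the average cost $Q+\beta P+\gamma\ell$. The average-cost optimality equations of a finite unichain decision process have a solution [11, Sec. 8.4]. Here they read

$$V(t)=\sum_w\eta_w\min\{J(t),\ \beta P_w+J((t-R)^+)\},\qquad J(k)=k-g+\sum_m\theta_mV(k+m),\tag{3}$$

for $t,k\in[0,K]$, where $V(t)=V(K)+\gamma(t-K)$ for $t>K$. Put

$$\delta_k=J(k)-J((k-R)^+),\qquad H_t=V(t)-V(t-R),\qquad \Phi(x)=\sum_w\eta_w(x-\beta P_w)^+ .$$

Thus $\delta_k$ is the value of a transmission at queue length $k$, and $\Phi$ is nondecreasing with slope at most one. Since $V(t)=J(t)-\Phi(\delta_t)$, we have for $k,t\in[R,K]$

$$\delta_k=R+\sum_m\theta_mH_{k+m},\qquad H_t=\delta_t-\Phi(\delta_t)+\Phi(\delta_{t-R}).\tag{4}$$

**Lemma 1.** *We have $J(k)-J(k-1)\ge1$ for $k\in[1,K]$. Moreover, every policy satisfies*

$$Q+\beta P+\gamma\ell-g=\sum_{k,w}\nu_k\eta_w\Big[f_{k,w}(\beta P_w-\delta_k)^++(1-f_{k,w})(\delta_k-\beta P_w)^+\Big].\tag{5}$$

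*Proof.* Let $c$ be the least increment of $J$. Every increment of $V$ is at least $\min\{c,0\}$, so $c\ge1+\min\{c,0\}$. This gives $c\ge1$.

By the first equation in (3), the right side of (5) equals $\beta P+\mathbb EJ(q)-\mathbb EV(t)$. By the second, $\mathbb EJ(q)=Q-g+\mathbb EV(t)+\gamma\ell$. ∎

So a policy minimizes the average cost exactly when, on its recurrent states, it obeys

$$f_{k,w}>0\ \Rightarrow\ \delta_k\ge\beta P_w,\qquad f_{k,w}<1\ \Rightarrow\ \delta_k\le\beta P_w.\tag{6}$$

## IV. Band-Based Policy

**Definition 1.** A policy has *channel thresholds* if $f_{k,w}>0$ implies $f_{k,w'}=1$ for all $w'>w$. A policy with channel thresholds is:

- a *dual-threshold policy* if for each $w$ there is an $I_w$ with $f_{k,w}=0$ for $k<I_w$ and $f_{k,w}=1$ for $k>I_w$;
- a *band policy* if $f_{i,w}>0$ and $f_{j,w}>0$ imply $f_{k,w}=1$ for all $i<k<j$.

A band policy transmits between a lower and an upper threshold, and randomizes only at these two points. For higher rates we need a weaker notion.

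**Definition 2.** A policy has a *reversal* in channel state $w$ if there are $R<i<j\le K$ such that

$$f_{k,w}>0\ \text{ on }[i-R,i-1],\quad f_{i,w}<1,\qquad f_{k,w}<1\ \text{ on }[j-R,j-1],\quad f_{j,w}>0 .$$

For a deterministic policy read in order of increasing queue length, a reversal is a run of $R$ transmissions that ends, followed later by a run of $R$ silences that also ends.

We say that $\theta$ has *full support* if $\theta_m>0$ for all $m\in[0,K+R]$.

**Lemma 2.** *Suppose that $\theta$ has full support.*

*(a) Let $\gamma=0$ and $R<i<j\le K$. If $\delta_{j-r}\le\delta_{i-r}$ for all $r\in[1,R]$, then $\delta_j<\delta_i$.*

*(b) Let $R=1$ and $\gamma\ge0$. Then $\delta_k>\min\{\delta_i,\delta_j\}$ whenever $1\le i<k<j\le K$.*

*Proof.* See Appendix A. ∎

Combining Lemma 2 with (6) gives the structure theorem, which does not need full support.

**Theorem 1.** *Suppose that problem (2) is feasible.*

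*(a) For any $R$ and $\ell_{max}=\infty$, some optimal policy has channel thresholds, no reversal, and at most one entry in $(0,1)$.*

*(b) For $R=1$ and any $\ell_{max}$, some optimal policy is a band policy with at most two entries in $(0,1)$.*

*Proof.* See Appendix B. ∎

The upper threshold has a simple cause. A transmission from a nearly full buffer tends to make room for a packet that would otherwise be lost, so it shortens the queue only briefly. It may then not be worth the power of a bad channel state.

By part (b), any unit-rate policy can be replaced by a band policy with no larger $Q$, $P$ or $\ell$. Band policies therefore also minimize $Q/(\bar a-\ell)$, the delay of the admitted packets.

## V. Lower Bounds

### A. The Number of Optimal Policies

We now ask which candidates a table of optimal policies, such as the one in [1, Sec. V-D], must contain if it is to cover all arrival laws and channels.

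**Definition 3.** Fix $R$ and $K$. A set $S\subseteq[1,K]$ is *forced* if, for some arrival law, channel, state $w$ and power budget, every optimal policy of (2) with $\ell_{max}=\infty$ has $f_{k,w}=\mathbf 1\{k\in S\}$ for all $k$. Let $N_R(K)$ be the number of forced sets.

Forced sets can be obtained from a linear system. Let $L=K-R$, and for $k\in[1,K]$ define

$$\tau_k=1+\sum_{m:\ 1\le k+m-R\le L}\theta_m\,\tau_{k+m-R},\qquad \delta^\circ_k=\sum_{i=\max\{1,k-R+1\}}^{k}\tau_i .\tag{7}$$

For $k\le L$, $\tau_k$ is the mean time for a random walk with steps $a[n]-R$, started at $k$, to leave $[1,L]$. Hence (7) has a unique solution, which is continuous in $\theta$ and satisfies $\tau_k\ge1$.

**Lemma 3.** *If $x>0$ differs from every $\delta^\circ_k$, then $\{k:\delta_k^\circ>x\}$ is forced by a two-state channel and an arrival law arbitrarily close to $\theta$. In that instance the optimal policy is unique, and no time sharing among other policies is optimal.*

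*Proof.* See Appendix C. ∎

**Theorem 2.** *(a) For $R=1$, the forced sets are exactly the intervals and the empty set. Hence $N_1(K)=K(K+1)/2+1$.*

*(b) Let $R\ge2$ and $K\ge3R$. Every subset of $[2R-1,K-R]$ without $R$ consecutive elements is the intersection of this range with a forced set. There are constants $c_R,C_R>0$ such that*

$$c_R\,\varphi_R^K\le N_R(K)\le C_R\,K\varphi_R^K,$$

*where $\varphi_R$ is the positive root of $z^R=z^{R-1}+\dots+1$.*

*(c) For fixed $R\ge2$, the number of sets forced by instances with $\bar a<R$ is $\Omega(\varphi_R^{K/2})$.*

*All the constructions use two-state channels.*

*Proof.* See Appendix D. ∎

Describing the optimal decisions in one channel state thus takes $2\log_2K+O(1)$ bits at unit rate, but $K\log_2\varphi_R+O(\log K)$ bits at rate $R\ge2$. For $R=2$ this is about $0.694K$ bits. The theorem concerns exact optimality. Its instances are finely tuned, and we do not claim that simple policies approximate them poorly.

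### B. The Delay of Dual-Threshold Policies

Let $R=1$, and suppose that for some $w^*<W$

$$\mu_-:=\sum_{w>w^*}\eta_w\ <\ \bar a\ <\ \mu_+:=\sum_{w\ge w^*}\eta_w .\tag{8}$$

This covers all but finitely many arrival rates in $(\eta_W,1)$. The least power that can carry the whole load is

$$P_{min}=\sum_{w>w^*}\eta_wP_w+(\bar a-\mu_-)P_{w^*}.$$

**Theorem 3.** *Let $R=1$. Fix an arrival law with $M\ge2$, a channel satisfying (8), and $p\ge1$. There is a $c_0>0$ such that the following holds as $K\to\infty$, for $P_{aver}=P_{min}+e^{-c_0K}$ and any $\ell_{max}\in[K^{-p},\infty]$.*

*(a) Some dual-threshold policy with all thresholds at most $3K/4$ is feasible.*

*(b) Every feasible dual-threshold policy has $Q=\Theta(K)$.*

*(c) The optimal value of (2) is $\Theta(\log K)$.*

*Proof.* See Appendix E. ∎

The gain comes from using the permitted loss. A dual-threshold policy can lose packets at a noticeable rate only by keeping the queue long. A band policy can keep the queue short almost always, and leave the buffer full for a small fraction of the time.

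Time sharing with the policy that never transmits achieves the same order, so part (b) is a statement about stationary dual-threshold policies. The benefit of losing a few packets is known from Neely [12], whose scheduler drops them explicitly. Logarithmic delay laws for piecewise linear power functions appear in [13].

## VI. Numerical Results

A small example, computed exactly, shows that an upper threshold can also beat time sharing by a visible margin. Take $R=1$, $K=3$, $\ell_{max}=\infty$, and

$$(\theta_0,\theta_1,\theta_2)=(\tfrac13,\tfrac12,\tfrac16),\qquad \eta_1=\eta_2=\tfrac12,\qquad (P_1,P_2)=(3,1).$$

The arrival rate is $5/6$. For $\beta=1$ and $\gamma=0$, Eq. (4) is solved by $(\delta_1,\delta_2,\delta_3)=(5,\frac{31}6,\frac83)$ and $(H_1,H_2,H_3)=(2,5,5)$. Summing these differences gives a solution of (3) with $g=13/6$.

By (6), the optimal policy transmits from every nonempty buffer, except when the buffer is full and the channel is bad. Under it, $q$ has distribution $(4,2,1,1)/8$, so $Q=7/8$ and $P=31/24$.

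The ten deterministic dual-threshold policies transmit in state $w$ when $t\ge I_w$, where $4\ge I_1\ge I_2\ge1$. Their performance is as follows.

| $(I_1,I_2)$ | $Q$ | $P$ | $(I_1,I_2)$ | $Q$ | $P$ |
|---|---|---|---|---|---|
| (1,1) | 4/7 | 34/21 | (3,2) | 12/7 | 26/21 |
| (2,1) | 20/19 | 82/57 | (4,2) | 69/32 | 15/32 |
| (3,1) | 64/41 | 148/123 | (3,3) | 2 | 4/3 |
| (4,1) | 369/182 | 89/182 | (4,3) | 12/5 | 2/5 |
| (2,2) | 4/3 | 14/9 | (4,4) | 3 | 0 |

All ten satisfy $Q+\frac54P\ge\frac{109}{42}$. Randomizing at the thresholds and time sharing give convex combinations of these points. At $P_{aver}=31/24$ they therefore have $Q>0.98$, which is 12% above the optimum.

## VII. Conclusion

When bursts exceed the transmission rate, a finite buffer changes the form of the delay optimal policy. At unit rate, one additional threshold per channel state is sufficient and in general necessary. At higher fixed rates, no bounded number of thresholds suffices, and without a loss constraint the number of required transmission sets grows at the exponential rate $\varphi_R$. Two questions remain open for $R\ge2$: the structure under a loss constraint, and the exact growth rate when $\bar a<R$.

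## Appendix A: The Proof of Lemma 2

Both parts use the following comparison principle.

**Claim.** *Let $1\le i\le N\le K$ and $\mu_t\in[0,1]$. Suppose that $x_k\le0$ on $[i-R,i-1]$, that $y_t\le0$ for $t>N$, and that for $k,t\in[i,N]$*

$$x_k\le\sum_m\theta_my_{k+m},\qquad y_t\le(1-\mu_t)x_t+\mu_{t-R}x_{t-R}.\tag{9}$$

*Then $y_t\le0$ for all $t\ge i$.*

To prove it, put $X=\sum_{k=i}^Nx_k^+$ and $Y=\sum_{t=i}^Ny_t^+$. Summing positive parts in the second inequality gives $Y\le X$, because each $x_k^+$ receives total weight at most $(1-\mu_k)+\mu_k$. The first inequality gives $X\le Y\sum_{m\le N-i}\theta_m$. The last sum is below one by full support, so $Y=0$.

**Part (a).** Since $\gamma=0$, the function $V$ is constant on $t\ge K$. By Lemma 1 it is nondecreasing, and $V(K)-V(K-1)\ge1$ because $K>R$. Extend $J$ by $J(k)=J(K)$ for $k>K$, and define $\delta_k$ as before.

We first check that for $k,t>K$, both equations in (4) hold with "$\le$".

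- For $K<k\le K+R$, Eq. (3) gives $\delta_k=(K-k+R)+\sum_m\theta_mH_{k+m}$. For larger $k$, we have $\delta_k=0$.
- For $K<t\le K+R$, monotonicity of $J$ gives $V(t)=V(K)\le J(t)-\Phi(\delta_t)$, while $V(t-R)=J(t-R)-\Phi(\delta_{t-R})$. For larger $t$, we have $H_t=0$ and the right side is nonnegative.

Let $n=j-i$, $x_k=\delta_{k+n}-\delta_k$ and $y_t=H_{t+n}-H_t$. Choose $\mu_t\in[0,1]$ with $\Phi(\delta_{t+n})-\Phi(\delta_t)=\mu_tx_t$. Subtracting (4) from its translate by $n$ gives (9) with $N=K$.

For $t>K$, the quantity $H_t=V(K)-V(t-R)$ is nonincreasing, so $y_t\le0$. By hypothesis, $x_k\le0$ on $[i-R,i-1]$. The claim now gives $y_t\le0$ for all $t\ge i$.

Since $i,j\le K$, Eq. (4) gives $\delta_j-\delta_i=\sum_m\theta_my_{i+m}$. This sum contains $y_{K+R-1}=-(V(K)-V(K-1))<0$ with positive weight. Hence $\delta_j<\delta_i$.

**Part (b).** Now $H_t=\gamma$ for $t>K$. Let $x_k=\delta_{k+1}-\delta_k$ for $k\in[0,K-1]$, and $y_t=H_{t+1}-H_t$ for $t\ge1$. By (4), the relations (9) hold with equality on $[1,K-1]$ for suitable $\mu_t$. Also $y_K=\gamma-H_K$, and $y_t=0$ for $t>K$.

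Suppose that $y_K<0$. If $x_{k-1}\le0$ for some $k\in[1,K-1]$, the claim gives $y_t\le0$ for $t\ge k$. Then $x_l\le\theta_{K-l}y_K<0$ for all $l\in[k,K-1]$. So once $\delta$ fails to increase, it decreases strictly, which proves (b).

Suppose that $y_K\ge0$. Since $x_0=\delta_1>0$, the claim applied to $(-x,-y)$ gives $y_t\ge0$ for all $t\ge1$. Hence every $x_k\ge0$. If $x_k=0$ for some $k\in[1,K-1]$, full support forces $H_t=\gamma$ for all $t\ge k$. Then (4) gives $\delta_k=\delta_{k+1}=1+\gamma$ and $H_{k+1}=1+\gamma$, a contradiction. So $\delta$ is strictly increasing, and (b) holds again. ∎

## Appendix B: The Proof of Theorem 1

First let $\theta$ have full support. A feasible finite unichain problem with $r$ average-cost constraints has an optimal stationary policy that randomizes in at most $r$ states [14]. Take such a policy $f$ on the states $(k,w)$, with $r=1$ in (a) and $r\le2$ in (b).

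By linear programming duality, $f$ minimizes $Q+\beta P+\gamma\ell$ for some $\beta,\gamma\ge0$, with $\gamma=0$ in (a). It therefore obeys (6) on its recurrent states. On the transient states, redefine it deterministically so that (6) holds. This does not change its stationary law.

If $\beta>0$, channel thresholds follow from (6) and the strict ordering of the powers. If $\beta=0$, Lemma 1 gives $f_{k,w}=1$ for all $k\ge1$.

For (a), suppose that there is a reversal at $i<j$ in state $w$. Then (6) gives $\delta_{j-r}\le\beta P_w\le\delta_{i-r}$ for $r\in[1,R]$, and also $\delta_i\le\beta P_w\le\delta_j$. This contradicts Lemma 2(a).

For (b), suppose that $f_{i,w}>0$, $f_{j,w}>0$ and $i<k<j$. Lemma 2(b) gives $\delta_k>\beta P_w$, so $f_{k,w}=1$.

Now let $\theta$ be arbitrary, with an optimal policy $f^\circ$. Choose laws $\theta^{(n)}\to\theta$ with full support and a common bound on the burst size. For each of them, solve (2) with the budgets set to the power and, in (b), the loss of $f^\circ$ under $\theta^{(n)}$. This gives structured policies $f^{(n)}$ that do no worse than $f^\circ$ under $\theta^{(n)}$. Each property in the theorem defines a closed set of policies. By continuity, any limit point of $f^{(n)}$ is structured, feasible and optimal for $\theta$. ∎

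## Appendix C: The Proof of Lemma 3

Let $S=\{k:\delta^\circ_k>x\}$. A small perturbation gives $\theta$ full support without changing $S$ or creating a tie.

Consider the policy that always transmits, with zero power cost. Its relative value function satisfies

$$J^\circ(k)=k-g+\sum_m\theta_mJ^\circ\big(\min\{(k+m-R)^+,L\}\big).$$

Taking differences gives $J^\circ(k)-J^\circ(k-1)=\tau_k$. So its marginal values are $\delta_k^\circ$.

Take a two-state channel with $\eta_1=\epsilon$, $P_1=x$ and $P_2=\epsilon$. For $k\ge1$, let $f_{k,2}=1$ and $f_{k,1}=\mathbf 1\{k\in S\}$. The relative value function of $f$ for the cost $Q+P$, normalized by $J(0)=0$, solves a linear system that depends continuously on $\epsilon$. This system is nonsingular at $\epsilon=0$, since the chain has one recurrent class. Its marginal values $\delta_k$ therefore tend to $\delta^\circ_k\ge1$.

For small $\epsilon$ we thus have $\delta_k>P_2$ for all $k\ge1$, $\delta_k>P_1$ on $S$, and $\delta_k<P_1$ off $S$. So this value function solves (3) with $\beta=1$ and $\gamma=0$, and $f$ is the only policy that obeys (6) everywhere.

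By (5), a policy that minimizes $Q+P$ agrees with $f$ on its own recurrent class. That class is then closed under $f$. The chain of $f$ is irreducible, because it can empty the buffer and $\theta$ has full support. Hence $f$ is the unique minimizer of $Q+P$. Setting $P_{aver}=P(f)$ proves all the assertions. ∎

## Appendix D: The Proof of Theorem 2

### 1) Upper bounds

For $R=1$, Theorem 1 shows that a forced set is an interval or is empty.

Let $R\ge2$, and let $F(n)$ count the binary words of length $n$ without $R$ consecutive ones. For $n\ge R$ we have $F(n)=F(n-1)+\dots+F(n-R)$, so $F(n)=\Theta(\varphi_R^n)$.

By Theorem 1, the indicator word of a forced set has no reversal. Cut it just before the first zero that immediately follows $R$ ones, or at its end if there is no such zero. The first piece is a word without $R$ consecutive ones, followed by a block of ones. The second is a word without $R$ consecutive zeros, followed by a block of zeros. Hence

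$$N_R(K)\le\sum_{n_1+n_2\le K}(K-n_1-n_2+1)F(n_1)F(n_2)=O(K\varphi_R^K).$$

### 2) Every interval is forced when $R=1$

Here $\delta_k^\circ=\tau_k$. Let $1\le I\le U<K$. Take $\theta_0=\epsilon$ and $\theta_{K-U}=\rho:=\epsilon^{I-1/2}$, and put the remaining mass on $K+1$. With $\tau_0=0$, Eq. (7) becomes

$$\tau_k=1+\epsilon\tau_{k-1}+\rho\,\mathbf 1\{k\le U\}\,\tau_{k+K-U-1}.$$

As $\epsilon\to0$, every $\tau_k$ with $k\ge1$ tends to one, so

$$\tau_k=\frac{1-\epsilon^k}{1-\epsilon}+\rho\,\mathbf 1\{k\le U\}+o(\rho).$$

Let $x=1/(1-\epsilon)+\rho/2$. We have $\epsilon^k/\rho\to\infty$ for $k<I$, and $\epsilon^k/\rho\to0$ for $k\ge I$. So for small $\epsilon$, $\tau_k>x$ on $[I,U]$ and $\tau_k<x$ elsewhere. Lemma 3 shows that $[I,U]$ is forced.

With $\rho=0$, the sequence $\tau_k$ is strictly increasing. This gives the intervals $[I,K]$ and the empty set.

### 3) A law with constant exit times

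From now on $R\ge2$. Fix an integer $b$ with $R\le b\le L/2$, and put $n=L-b$. Write $p_i=\theta_{i+R}$ and $d_k=\tau_k-\tau_{k-1}$, with $\tau_0=0$.

Define $\kappa$ by $(1-\kappa)^b=1/2$, and take the base law $p_{-1}=1-\kappa$, $p_n=\kappa$. Substitution in (7) shows that

$$\tau_k=\frac2\kappa\big(1-(1-\kappa)^k\big)\ \text{ on }[0,b],\qquad \tau_k=\frac1\kappa\ \text{ on }[b,L].$$

Indeed, a jump of size $n$ lands in $[b,L]$ if it starts in $[1,b]$, and leaves $[1,L]$ otherwise. Thus $d_k>1$ on $[1,b]$ and $d_k=0$ on $[b+1,L]$.

### 4) Prescribing small increments

Keep $p_0=0$ and determine $p_{-1}$ by normalization. Near the base law, the solution of (7) is a smooth function of $p_1,\dots,p_n$ and $p_{-2},\dots,p_{-R}$, even if some of these are negative. We show that the Jacobian of $(d_{b+1},\dots,d_L)$ with respect to $(p_1,\dots,p_n)$ is invertible.

Let $\dot p$ lie in its kernel, and let $\dot\tau$ be the corresponding derivative. Then $\dot\tau_k$ equals a constant $c$ on $[b,L]$. For $k\in[b+1,L]$, the linearization of (7) is

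$$\kappa^2c=\dot p_{-1}+\sum_{i=1}^{L-k}\dot p_i .$$

Hence $\dot p_1=\dots=\dot p_{n-1}=0$ and $\dot p_{-1}=-\dot p_n=\kappa^2c$. For $k\in[1,b]$, the linearization then reads

$$\dot\tau_k=(1-\kappa)\dot\tau_{k-1}+\kappa^2c\,\tau_{k-1}.$$

Since $0\le\tau_{k-1}\le1/\kappa$, we obtain $|c|=|\dot\tau_b|\le\kappa|c|\sum_{i<b}(1-\kappa)^i=|c|/2$. So $c=0$ and $\dot p=0$.

By the implicit function theorem, for all sufficiently small $p_{-2},\dots,p_{-R}$, any sufficiently small values of $d_{b+1},\dots,d_L$ are produced by real numbers $p_1,\dots,p_n$ near the base values. It remains to choose the data so that these numbers are positive.

### 5) Encoding a set

Let $S\subseteq[b+R-1,L]$ have no $R$ consecutive elements. For $m,k\ge b$, put

$$z_m=\epsilon^{2m}\,\mathbf 1\{m+R-1\notin S\},\qquad v_k=\sum_{i\ge0}(z_{k+iR}-z_{k+iR+1}).$$

By telescoping, $v_m+\dots+v_{m+R-1}=z_m$. Apply Step 4 with

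$$p_{-r}=\epsilon^{r-1}\ \ (2\le r\le R),\qquad d_k=v_{k-1}-v_k\ \ (b<k\le L).$$

Then $\tau_k=\tau^*-v_k$ on $[b,L]$ for a constant $\tau^*$ near $1/\kappa$. Consequently

$$\delta^\circ_k=R\tau^*-z_{k-R+1},\qquad k\in[b+R-1,L].\tag{10}$$

We also note that for $k\in[b+1,L]$,

$$d_k=z_{k-1}+\sum_{m\ge k}c_{k,m}z_m=O(\epsilon^{2k-2}),\qquad |c_{k,m}|\le2 .\tag{11}$$

### 6) Positivity

As $\epsilon\to0$, we have $p_n\to\kappa$ and $p_{-1}\to1-\kappa$. For $k\in[b+2,L]$, subtract (7) at $k-1$ from (7) at $k$:

$$p_{L-k+1}\tau_L=\sum_{r=1}^Rp_{-r}d_{k-r}-d_k+\sum_{i=1}^{L-k}p_id_{k+i}=\sum_{r=1}^Rp_{-r}d_{k-r}+O(\epsilon^{2k-2}).\tag{12}$$

The index $L-k+1$ runs over $[1,n-1]$, and $\tau_L>0$. So it suffices to show that the right side is positive for small $\epsilon$.

Suppose that $k-R\le b$. The terms with $k-r\le b$ are positive, and the term $r=R$ is at least $\epsilon^{R-1}$. All other terms are $O(\epsilon^{2b})$ by (11). Since $2b>R-1$, the total is positive.

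Suppose that $k-R>b$, and expand each $d_{k-r}$ by (11). For $r\in[1,R]$, the coefficient of $z_{k-r-1}$ is

$$p_{-r}+\sum_{r'>r}O(p_{-r'})=p_{-r}(1+O(\epsilon))>0 .$$

The terms $z_m$ with $m\ge k-1$ contribute $O(\epsilon^{2k-2})$. Since $S$ has no $R$ consecutive elements, some $z_{k-r-1}$ with $r\in[1,R]$ is nonzero. Its contribution has order $\epsilon^{r-1}\epsilon^{2(k-r-1)}\ge\epsilon^{2k-4}$, so the total is again positive.

We have therefore constructed a probability law, with $M=R+n>R$. By (10), $\delta^\circ_k$ equals $R\tau^*$ on $S$ and is smaller on the rest of $[b+R-1,L]$. Lemma 3, with $x$ slightly below $R\tau^*$, gives a forced set that meets this range exactly in $S$.

### 7) Counting

Taking $b=R$ gives the range $[2R-1,K-R]$ and the bound $N_R(K)\ge F(K-3R+2)$. This completes (b).

For (c), let $K$ be large and take $b=\lfloor L/2\rfloor\ge\max\{R,5\}$. Since $\kappa\le(\ln2)/b$ and $n\le b+1$, the base law has mean

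$$R-1+\kappa(n+1)\le R-1+\frac{b+2}{b}\ln2<R .$$

Small perturbations preserve this inequality. The range $[b+R-1,L]$ has at least $(K-3R)/2$ elements, which gives $\Omega(\varphi_R^{K/2})$ forced sets. ∎

## Appendix E: The Proof of Theorem 3

Constants $c,C>0$ depend only on the arrival law, the channel and $p$, and may change from line to line.

### 1) A power identity

Let $\sigma[n]=\mathbf 1\{h[n]>w^*\}$ and $u=\Pr\{\sigma=1,s=0\}$. Flow conservation gives $\mathbb Es=\bar a-\ell$, so

$$P-P_{min}+P_{w^*}\ell=\mathbb E\big[(P_h-P_{w^*})(s-\sigma)\big].\tag{13}$$

The integrand is nonnegative, and the right side is at least $(P_{w^*}-P_{w^*+1})u$.

By Markov's inequality, $q\le2Q$ with probability at least $1/2$. Suppose that this holds and that the next $N=\lfloor2Q\rfloor+1$ slots all have $a=0$ and $\sigma=1$. Then at least one of these slots has $s=0$. Hence $Nu\ge\frac12(\theta_0\mu_-)^N$, where $\theta_0>0$ because $\bar a<1$. Also, overflow requires $q[n-1]>K-M$. Every feasible policy therefore satisfies

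$$c\,e^{-CQ}\le e^{-c_0K}+\ell,\qquad \ell\le M\Pr\{q>K-M\}\le\frac{MQ}{K-M}.\tag{14}$$

Together these give $Q=\Omega(\log K)$, the lower bound in (c).

### 2) Two tail bounds

We use Kingman's bound [15] in the following form. Let $\xi[n]$ be bounded and i.i.d., with negative mean and $\mathbb Ee^{\alpha\xi}\le1$ for some $\alpha>0$. If a bounded stationary sequence satisfies $Y[n]\le(Y[n-1]+\xi[n])^+$, then $\Pr\{Y\ge x\}\le e^{-\alpha x}$. By (8), one $\alpha>0$ works for both $\xi=a-\mathbf 1\{h\ge w^*\}$ and $\xi=\sigma-a$.

Suppose that a policy transmits whenever $t>I$ and $h\ge w^*$. Then $Y=(q-I)^+$ satisfies the recursion with the first choice of $\xi$. Hence

$$\Pr\{q\ge I+x\}\le e^{-\alpha x},\qquad Q\le I+C,\qquad \ell\le Ce^{-\alpha(K-I)}.\tag{15}$$

Suppose that $I<K$ and that a policy is silent whenever $t\le I$ and $h\le w^*$. Then $Y=(I-q)^+$ satisfies the recursion with the second choice. Hence

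$$\Pr\{t=0\}\le\Pr\{q=0\}\le e^{-\alpha I}.\tag{16}$$

### 3) Part (a)

For $1\le I\le K/2$, let $G_I$ be the dual-threshold policy that transmits from a nonempty buffer in three cases: when $h>w^*$; when $h=w^*$ and $t>I$; and when $t>I+\lfloor K/4\rfloor$. Both (15) and (16) apply to it. Its integrand in (13) vanishes unless $t=0$ or $t>I+\lfloor K/4\rfloor$, so

$$P(G_I)\le P_{min}+P_1\big(e^{-\alpha I}+e^{-\alpha\lfloor K/4\rfloor}\big).\tag{17}$$

Take $c_0=\alpha/5$. By (15) and (17), $G_{\lfloor K/2\rfloor}$ is feasible for large $K$.

### 4) Part (b)

Consider a feasible dual-threshold policy. Let $I=I_{w^*}$ and $y=(\bar a-\mu_-)/2$. If $\ell>y$, then (14) gives $Q=\Omega(K)$.

Otherwise, since only the states $h>w^*$ are used when $t<I$, we have

$$\bar a-y\le\mathbb Es\le\mu_-+\Pr\{t\ge I\}.$$

So $\Pr\{t\ge I\}\ge y$. As $\mathbb Et\le Q+1$, this gives $I\le(Q+1)/y$. Substituting (15) into (14) yields

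$$c\,e^{-CQ}\le e^{-c_0K}+Ce^{-\alpha K+\alpha(Q+1)/y},$$

which forces $Q=\Omega(K)$. Trivially $Q\le K$.

### 5) The upper bound in (c)

Take $I=\lceil(p+1)\alpha^{-1}\ln K\rceil$ and $\omega=K^{-p}/2$. By (17), $P(G_I)\le(1+\omega)P_{min}$ for large $K$. The policy that never transmits has $(Q,P,\ell)=(K,0,\bar a)$.

Mix the stationary laws of $(t,h,s)$ under these two policies, with weights $1-\omega$ and $\omega$. The mixture is the stationary law of a policy that differs from $G_I$ only by transmitting less often at $t=K$. For large $K$ it satisfies

$$P\le P_{min},\qquad \ell\le\omega\bar a+Ce^{-\alpha K/2}\le K^{-p},\qquad Q\le I+C+\omega K=O(\log K).\qquad∎$$
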